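# Extrapolation of growing depth for the Newton method close to critical solutions

Claude

*Autonomous unpublished manuscript*

**Abstract** Near a singular solution at which the equation is 2-regular in a null direction of the Jacobian, the Newton method with a suitable linesearch eventually takes unit steps and converges linearly, from a large set of starting points. Richardson extrapolation of fixed depth improves the linear ratio without changing the iterates. We ask how much accuracy can be extracted from such a run altogether. For analytic equations, we show that extrapolation of depth between $k/2$ and $k$ has error at most $C^k2^{-k^2/4}$ after $k$ iterations. Reusing the residuals and Jacobians already computed gives error at most $C^k2^{-k^2/2}$. The corank is arbitrary and need not be known, and the solution may be nonisolated. Both exponents are sharp in the following sense. No affine combination of the iterates with problem-independent weights improves on $1/4$, already for one equation in two variables. For arbitrary deterministic rules using the respective data in even dimension $p\ge4$, neither exponent can be improved by more than $O(1/p)$.

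**Keywords** Nonlinear equation · Newton method · critical solution · 2-regularity · extrapolation · superlinear convergence · divergent expansion · lower bound

**Mathematics Subject Classification** 65H10 · 65B05

## 1 Introduction

We study the equation
$$\Phi(u)=0,\tag{1}$$
where $\Phi:\mathbb R^p\to\mathbb R^p$ is real analytic near a solution $\bar u$, and $\Phi'(\bar u)$ is singular. The Newton direction $v^k$ at an iterate $u^k$ solves
$$\Phi(u^k)+\Phi'(u^k)v=0.\tag{2}$$

Let $\Pi$ be the orthogonal projector onto $(\operatorname{im}\Phi'(\bar u))^\perp$. The mapping $\Phi$ is called 2-regular at $\bar u$ in a direction $v$ if $\Phi'(\bar u)+\Pi\Phi''(\bar u)[v]$ is invertible. Our standing assumption is that this holds for some nonzero $v\in\ker\Phi'(\bar u)$. Such solutions are critical in the sense of [10], and they can be nonisolated. Griewank [8] proved that the Newton method converges to them with ratio $1/2$ from a starlike, asymptotically dense set. Fischer, Izmailov and Solodov [5] proved that this behavior survives linesearch, because the unit stepsize is eventually accepted.

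The main application in [5] is extrapolation. Put $\widehat u^{k,0}=u^k$ and
$$\widehat u^{k,m}=\widehat u^{k,m-1}+\frac{\widehat u^{k,m-1}-\widehat u^{k-1,m-1}}{2^m-1},\qquad 1\le m\le k.\tag{3}$$
Once unit steps are taken, depth $m=1$ amounts to doubling the Newton step, and gives the ratio $1/4$. Larger fixed depths give $1/8$, $1/16$, and so on [7, 9]. As stressed in [5], the points (3) are never fed back into the iteration, so they cannot interfere with its globalization.

This suggests a question that we have not found in the literature: *how accurately can the solution be recovered from the first $k$ iterations of the linesearch Newton method, if the run itself is left unchanged?* For analytic $\Phi$, and for runs with the convergence pattern established in [5], we prove the following.

- Every depth $m$ with $\lfloor k/2\rfloor\le m\le k$ gives error at most $C^k2^{-k^2/4}$ (Theorem 1). Thus accuracy $\varepsilon$ takes at most $2\sqrt{\log_2(1/\varepsilon)}+O(1)$ iterations.
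- A correction built from the stored residuals and Jacobians reduces the bound to $C^k2^{-k^2/2}$ (Theorem 2). It needs no further evaluations and no rank decisions.
- For one explicit equation in two variables, every affine combination of the Newton iterates with prescribed weights has error at least $2^{-(1/4+o(1))k^2}$, from almost every starting point (Theorem 3).
- In even dimension $p\ge4$, no deterministic rule can guarantee an exponent above $1/4+1/(p-2)$ from the iterates. With residuals and Jacobians, none can guarantee an exponent above $1/2+2/(p-2)$ (Theorem 4).

Hence $1/4$ and $1/2$ are exactly the best exponents that hold in all dimensions. Throughout, arithmetic is exact, and the constants $C$ may depend on the equation and on the run.

The closest earlier results are Griewank's estimates for fixed depth [7, 9]. Step doubling was studied further in [4, 6] and, with quantitative estimates for linear-quadratic equations, in [11]. For any sequence with an asymptotic expansion in powers of $2^{-k}$, the diagonal of (3) is known to converge faster than every geometric progression [18, Chapter 1]. An actual rate requires control of the remainders of all orders. A convergent expansion gives $C^k2^{-k^2/2}$, by the argument used for Romberg quadrature [1]. We shall see that the expansion of a Newton sequence may diverge. Its growth is of $q$-Gevrey type, a notion from the theory of $q$-difference equations [20], and this growth accounts for the exponent $1/4$.

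A different line of work changes the points at which $\Phi$ is evaluated. It includes overrelaxed methods for simple singularities [13, 14, 16], deflation for isolated solutions [15], and a recent homotopy endgame for isolated solutions of corank one [12]. Where they apply, these methods have convergence order greater than one, which is asymptotically faster than the rates above. Our lower bounds show that no processing of the unchanged Newton run can guarantee such an order.

Section 2 recalls the algorithm and the result we need from [5]. Section 3 gives an example with a divergent expansion. The rate estimates are proved in Section 4, and their sharpness in Section 5.

## 2 Preliminaries

Norms are Euclidean, and $y_n=2^{-n}$ throughout. The letter $C$ denotes constants that may change from line to line. We write $a_k\lesssim b_k$ if $a_k\le C^kb_k$ for all large $k$, with $C$ independent of $k$ and of any other running index.

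The method of [5] is as follows.

**Algorithm 1** Fix $\sigma,\theta\in(0,1)$ and $u^0\in\mathbb R^p$. For $k=0,1,\dots$, as long as $\Phi(u^k)\ne0$:

1. Find $v^k$ from (2).
2. Let $\alpha_k$ be the largest $\alpha\in\{1,\theta,\theta^2,\dots\}$ with $\|\Phi(u^k+\alpha v^k)\|\le(1-\sigma\alpha)\|\Phi(u^k)\|$.
3. Put $u^{k+1}=u^k+\alpha_kv^k$.

We call $\{u^k\}$ a *regular Newton sequence* for a solution $\bar u$ if it has the following three properties.

- It converges to $\bar u$.
- For all large $k$, the matrix $\Phi'(u^k)$ is invertible and $u^{k+1}=u^k+v^k$.
- The directions $(u^k-\bar u)/\|u^k-\bar u\|$ converge to some $\bar v\in\ker\Phi'(\bar u)$ in which $\Phi$ is 2-regular at $\bar u$.

Finitely many initial iterates are thus arbitrary. They may come from damped steps or from any safeguarding procedure.

A set $U$ is starlike with respect to $\bar u$ if it contains the segment $(\bar u,u]$ along with each of its points $u$. It is asymptotically dense if the rays from $\bar u$ meet it for an open dense set of directions.

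**Proposition 1** ([5, Theorem 1]) *Let $\Phi$ be analytic near a solution $\bar u$ of (1), and 2-regular at $\bar u$ in some nonzero direction from $\ker\Phi'(\bar u)$. Let $\sigma\in(0,3/4)$. Then there is a set $U$, starlike with respect to $\bar u$ and asymptotically dense, such that Algorithm 1 generates a regular Newton sequence for $\bar u$ from every $u^0\in U$.*

The theorem in [5] needs less smoothness, and its statement does not mention 2-regularity in the limiting direction. This property follows from its proof. There, the tail of the sequence is confined to a cone around a direction of 2-regularity, and the aperture of the cone can be prescribed. Since 2-regularity is an open condition, it suffices to prescribe a small aperture.

We also need some standard facts about (3); see [18, Chapter 1].

**Lemma 1** *We have $\widehat u^{k,m}=\sum_{l=0}^m\mu_{m,l}u^{k-l}$, where*
$$\sum_l\mu_{m,l}=1,\qquad \sum_l\mu_{m,l}2^{il}=0\quad(1\le i\le m),\qquad |\mu_{m,l}|\le16\cdot2^{-l^2/2}.$$

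*Proof* By induction on $m$,
$$\sum_l\mu_{m,l}z^l=\prod_{i=1}^m\frac{1-2^{-i}z}{1-2^{-i}}.$$
Taking $z=1$ and $z=2^i$ gives the equalities. The $l$-th elementary symmetric function of $2^{-1},2^{-2},\dots$ equals $2^{-l(l+1)/2}/\prod_{i=1}^l(1-2^{-i})$. Since $\prod_{i\ge1}(1-2^{-i})>1/4$, the inequality follows. □

In particular, $\sum_l|\mu_{m,l}|$ is bounded independently of the depth.

## 3 Peculiarities of deep extrapolation near singular solutions

The point $\widehat u^{k,m}$ is the value at $0$ of the polynomial interpolating $u^n$ at the nodes $y_n$, $k-m\le n\le k$. For analytic $\Phi$, one might expect $u^n$ to be an analytic function of $y_n$ for large $n$, so that classical interpolation estimates would apply. This fails even at an isolated solution of corank one.

*Example 1* Let $p=2$, $u=(y,z)$, and
$$\Phi(y,z)=\bigl(y^2,\ e^{2y}(z+y^2)\bigr).$$
The only solution is $\bar u=0$. The null space of $\Phi'(0)$ is spanned by $(1,0)$, and $\Phi$ is 2-regular in this direction. For $y\ne0$, the Newton step maps $(y,z)$ to $(y/2,\ y(z+y^2))$. Hence the Newton iterates from $u^0=(\lambda,b)$, $\lambda\ne0$, are
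$$u^n=\bigl(\lambda y_n,\ \lambda^2Z_n(\lambda)+bW_n(\lambda)\bigr),\tag{4}$$
where $Z_0=0$, $W_0=1$, and
$$Z_{n+1}=\lambda y_n(Z_n+y_n^2),\qquad W_{n+1}=\lambda y_nW_n.\tag{5}$$
Induction gives
$$Z_n(\lambda)=\sum_{j=1}^n2^{j(j+5)/2}\,y_n^{j+2}\lambda^j,\qquad W_n(\lambda)=2^{-n(n-1)/2}\lambda^n.\tag{6}$$
Thus $Z_n$ is a partial sum of a power series in $y_n$ whose radius of convergence is zero.

By (5), both $Z_n/y_n^2$ and $W_n/y_n^2$ tend to $0$. Therefore (4) is a regular Newton sequence.

Algorithm 1 reproduces this sequence on an open set of starting points. Indeed, let $0<\lambda<\varepsilon\le1/8$ and $|b|<\varepsilon\lambda^2$. The value $\zeta_n$ of $z/y^2$ at $u^n$ satisfies $\zeta_{n+1}=4\lambda y_n(\zeta_n+1)$, so $|\zeta_n|\le8\varepsilon$ for all $n$. Consequently $\|\Phi(u^{n+1})\|/\|\Phi(u^n)\|=1/4+O(\varepsilon)$, uniformly in $n$. If $\sigma<3/4$ and $\varepsilon$ is small, every unit step is accepted.

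The coefficients in (6) grow essentially like $2^{j^2/2}$. We show next that this is the worst possible growth.

## 4 Superlinear rate estimates

We first choose coordinates in which the Newton step halves one variable exactly. The construction of this variable adapts Koenigs' classical linearization [17, Section 8].

**Lemma 2** *Let $\Phi$ be analytic near a solution $\bar u$ of (1), and let $\{u^k\}$ be a regular Newton sequence for $\bar u$, with limiting direction $\bar v$. Let $\mathcal X$ be the complexification of $(\ker\Phi'(\bar u))^\perp$.*

*Then there exist $\tau>0$, a sequence $x^k\to0$ in $\mathcal X$, and mappings $\Psi$ and $F$ with values in $\mathbb C^p$ and $\mathcal X$, holomorphic near the origin of $\mathbb C\times\mathcal X$, such that $\Psi(0,\cdot)\equiv\bar u$, $\partial_t\Psi(0,0)=\bar v$, and, for all large $k$,*
$$u^k=\Psi(t_k,x^k),\qquad x^{k+1}=t_kF(t_k,x^k),\qquad t_k=\tau2^{-k}.\tag{7}$$

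*Proof* Let $\bar u=0$, $A=\Phi'(0)$ and $B=\Phi''(0)$. Extend $\Phi$ holomorphically, complexify all subspaces, and extend $\langle\bar v,\cdot\rangle$ linearly. For small $s\ne0$ and $q$ near $\bar v$, put
$$M(s,q)=(I-\Pi+s^{-1}\Pi)\Phi'(sq),\qquad r(s,q)=s^{-1}(I-\Pi+s^{-1}\Pi)\Phi(sq).$$
Since $\Phi(0)=0$ and $\Pi A=0$, both mappings extend holomorphically to $s=0$, with
$$M(0,q)=A+\Pi B[q],\qquad r(0,q)=Aq+\tfrac12\Pi B[q,q].$$
By 2-regularity, $M$ is invertible near $(0,\bar v)$. The Newton step maps $sq$ to $sH(s,q)$, where $H=q-M^{-1}r$ is holomorphic near $(0,\bar v)$.

We have $M(0,q)H(0,q)=\frac12\Pi B[q,q]$. Multiplying by $I-\Pi$ gives the first of the following properties, and substitution gives the second:
$$H(0,q)\in\ker A,\qquad H(0,q)=q/2\ \text{ if }q\in\ker A.\tag{8}$$

Write the points of a narrow cone around $\bar v$ as $u=s(\bar v+w+x)$, where $w\in\ker A$, $\langle\bar v,w\rangle=0$, and $x\in\mathcal X$. After a Newton step, the coordinates satisfy
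$$s^+=s\langle\bar v,H\rangle,\qquad \bar v+w^++x^+=H/\langle\bar v,H\rangle.$$
By (8), the step is therefore given by a mapping
$$G(s,w,x)=\Bigl(\frac s2(1+a_1),\ w+a_2,\ s\,a_3\Bigr),$$
where $a_1,a_2,a_3$ are holomorphic near the origin, and $a_1,a_2$ vanish on the set $\{s=0,\ x=0\}$. This set consists of fixed points of $G$.

Choose $L\ge1$ and a ball around the origin on which
$$|a_1|\le\tfrac14,\qquad |a_1|+\|a_2\|\le L(|s|+\|x\|),\qquad \|a_3\|\le L.$$
On this ball, the function $\nu=|s|+\|x\|/(8L)$ satisfies $\nu\circ G\le\frac34\nu$, and one step changes $w$ by $O(\nu)$. Hence all orbits starting in a sufficiently small ball remain in the first one. On the smaller ball, the expressions
$$e=\prod_{j\ge0}(1+a_1\circ G^j),\qquad \omega=w+\sum_{j\ge0}a_2\circ G^j$$
converge uniformly, and so are holomorphic. With $t=se$, we get $t\circ G=t/2$ and $\omega\circ G=\omega$ near the origin.

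On $\{s=0,\ x=0\}$ we have $e=1$ and $\omega=w$. Thus $(s,w,x)\mapsto(t,\omega,x)$ has an invertible derivative at the origin, and is a local holomorphic change of coordinates. In the new coordinates,
$$G(t,\omega,x)=(t/2,\ \omega,\ t\,a_3/e).$$

By regularity, the coordinates of $u^k$ tend to the origin. The coordinate $\omega$ is eventually constant, hence eventually zero. The coordinate $t$ eventually equals $\tau2^{-k}$, where $\tau=\lim2^k\langle\bar v,u^k\rangle\ge0$. Moreover $\tau\ne0$, because $t=se\ne0$ along the tail of the sequence. It remains to define $\Psi(t,x)$ and $F(t,x)$ as the values of $(t/e)(\bar v+w+x)$ and $a_3/e$ at the point with new coordinates $(t,0,x)$. □

The factor $t_k$ in the recursion for $x^k$ yields an expansion whose remainders are controlled in all orders at once.

**Proposition 2** *Under the assumptions of Lemma 2, there exist $C_0\ge1$ and vectors $c_i\in\mathbb R^p$, with $c_1=\tau\bar v$, such that for all $m\ge1$ and $k\ge0$*
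$$\|c_m\|\le C_0^m2^{m^2/2},\qquad \Bigl\|u^k-\bar u-\sum_{i=1}^{m-1}c_iy_k^i\Bigr\|\le C_0^m2^{m^2/2}y_k^m.\tag{9}$$

*Proof* Choose $\varepsilon>0$ and $L\ge1$ such that $F$ and $\Psi$ are holomorphic near the set $\{|t|\le\varepsilon,\ \|x\|\le\varepsilon\}$, are $L$-Lipschitz on it, and $\|F\|\le L$ on it. Take $k_0$ such that (7) holds for $k\ge k_0$, $2Lt_{k_0}\le\varepsilon$, and $\|x^{k_0}\|\le\varepsilon$. For complex $|\zeta|\le2$ and $k\ge k_0$, define
$$X_{k_0}(\zeta)=x^{k_0},\qquad X_{k+1}(\zeta)=t_k\zeta\,F(t_k\zeta,X_k(\zeta)),\qquad U_k(\zeta)=\Psi(t_k\zeta,X_k(\zeta)).$$
By induction, these mappings are holomorphic, $\|X_k\|\le\varepsilon$, and $X_k(1)=x^k$. For $0\le k<k_0$ put $U_k(\zeta)=\bar u+\zeta(u^k-\bar u)$, and let $U_{-1}\equiv\bar u$. Then $U_k(0)=\bar u$ and $U_k(1)=u^k$ for every $k\ge0$.

For $k>k_0$ we have $X_k(\zeta/2)=t_k\zeta F(t_k\zeta,X_{k-1}(\zeta/2))$. Hence the numbers
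$$d_k=\max_{|\zeta|\le2}\|X_k(\zeta)-X_{k-1}(\zeta/2)\|$$
satisfy $d_{k+1}\le2L\tau2^{-k}d_k$, and so $d_k\le C^k2^{-k^2/2}$. Put
$$g_j(\zeta)=U_j(\zeta)-U_{j-1}(\zeta/2)=\sum_{i\ge1}g_{j,i}\zeta^i.$$
For $j>k_0$ we have $\|g_j(\zeta)\|\le Ld_j$ on $|\zeta|\le2$. By Cauchy's estimates, after enlarging $C$ to cover $j\le k_0$,
$$\sum_{i\ge1}\|g_{j,i}\|\le\Gamma_j:=C^{j+1}2^{-j^2/2}\qquad(j\ge0).$$
Completing the square in the exponent shows that, for some $C_0\ge1$,
$$\sum_{j\ge0}\Gamma_j2^{mj}\le C_0^m2^{m^2/2}\qquad(m\ge1).\tag{10}$$
Define $c_i=\sum_{j\ge0}2^{ij}g_{j,i}$. The first estimate in (9) follows from (10).

By telescoping,
$$U_k(\zeta)-\bar u=\sum_{j=0}^kg_j(2^{j-k}\zeta).\tag{11}$$
Setting $\zeta=1$, we obtain
$$u^k-\bar u-\sum_{i<m}c_iy_k^i=\sum_{j\le k}\sum_{i\ge m}g_{j,i}2^{i(j-k)}-\sum_{j>k}\sum_{i<m}g_{j,i}2^{i(j-k)}.$$
In every term on the right, $i(j-k)\le m(j-k)$. So the norm of the right-hand side is at most $y_k^m\sum_j\Gamma_j2^{mj}$, and (10) gives the second estimate in (9). As the $u^k$ are real, this estimate also shows, by induction on $i$, that the $c_i$ are real.

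Finally, for $k>k_0$ we have $X_k(0)=0$, and therefore $U_k'(0)=t_k\bar v$. Differentiating (11) at $0$ gives $\sum_{j\le k}2^jg_{j,1}=\tau\bar v$. Hence $c_1=\tau\bar v$. □

**Theorem 1** *Let $\Phi$ be analytic near a solution $\bar u$ of (1), and let $\{u^k\}$ be a regular Newton sequence for $\bar u$; for instance, any sequence provided by Proposition 1. Then there is $C$ such that, for all $0\le m\le k$ and all integers $1\le j\le m+1$,*
$$\|\widehat u^{k,m}-\bar u\|\le C^j2^{-j(k-j)}.\tag{12}$$
*In particular, uniformly in $m$ with $\lfloor k/2\rfloor\le m\le k$,*
$$\|\widehat u^{k,m}-\bar u\|\lesssim2^{-k^2/4}.\tag{13}$$

*Proof* Apply (9), with $j$ in place of $m$, to each of $u^{k-m},\dots,u^k$. By Lemma 1, extrapolation reproduces $\bar u$ and cancels the terms with $c_1,\dots,c_{j-1}$. Thus
$$\|\widehat u^{k,m}-\bar u\|\le16\,C_0^j\sum_{l=0}^m2^{-l^2/2+j^2/2-j(k-l)}=16\,C_0^j\,2^{-j(k-j)}\sum_{l=0}^m2^{-(l-j)^2/2}.$$
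The last sum is bounded by an absolute constant, which proves (12). For (13), take $j=\lceil k/2\rceil$. □

For fixed $m$, the choice $j=m+1$ recovers the known ratio $2^{-(m+1)}$. There is no need to detect the iteration at which damping ends, or to restart the table there.

*Remark 1* If $\Phi'(\bar u)=0$, then $\mathcal X=\{0\}$, and $g_j=0$ for $j>k_0$. So (9) holds without the factor $2^{m^2/2}$, and the last proof, with $j=m=k$, gives $\|\widehat u^{k,k}-\bar u\|\lesssim2^{-k^2/2}$. Divergence of the expansion is therefore caused by the nonzero part of the Jacobian.

We now use the residuals and Jacobians that Algorithm 1 has computed along the way. For $k\ge2$, put $m=\lfloor k/2\rfloor$ and $\eta=2^{-k^2/4}$. Let $\gamma$ and $J$ be the polynomials of degree at most $m$, and $R$ the polynomial of degree at most $2m+1$, such that for $k-m\le n\le k$
$$\gamma(y_n)=u^n,\qquad J(y_n)=\Phi'(u^n),\qquad R(y_n)=\Phi(u^n),\qquad R'(y_n)=\Phi'(u^n)\gamma'(y_n).$$
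Let $(a,b)\in\mathbb R^p\times\mathbb R^p$ minimize
$$\|J(0)a-R(0)\|^2+\|J'(0)a+J(0)b-R'(0)\|^2+\eta^2(\|a\|^2+\|b\|^2),\tag{14}$$
and define
$$\widetilde u^k=\gamma(0)-a=\widehat u^{k,m}-a.\tag{15}$$
This is a regularized Newton correction for the system $\Phi(u)=0$, $\Phi'(u)v=0$ that underlies deflation [15]. Here all its ingredients are obtained by interpolation, and the system need not have a Jacobian of full rank.

**Theorem 2** *Under the assumptions of Theorem 1, the points (15) satisfy*
$$\|\widetilde u^k-\bar u\|\lesssim2^{-k^2/2}.$$

*Proof* Let $k$ be large. Indices of nodes run from $k-m$ to $k$. Then $y_n\le2^{-m}$, and
$$Y:=\prod_ny_n=2^{-(m+1)(k-m/2)}\le2^{-3k^2/8}.$$

We first estimate $\gamma$. Put $c(t)=\bar u+\sum_{i=1}^{m-1}c_it^i$. Apply Lagrange's formula to $\gamma-c$, using (9) and the inequality $|y_n-y_i|\ge y_n/2$ for $i\ne n$. This gives, for complex $t$,
$$\|\gamma(t)-c(t)\|\le(2C_0)^m2^{m^2/2}\sum_n\prod_{i\ne n}|t-y_i|.\tag{16}$$

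Let $\rho=\kappa2^{-m/2}$, with a small fixed $\kappa>0$. For large $k$, all nodes are at most $\rho/2$. On the disc $|t|\le\rho$, (9) and (16) yield
$$\|\gamma(t)-\bar u\|\le\sum_{i\ge1}(C_0\kappa)^i+(m+1)(4C_0\kappa)^m.$$
We can thus fix $\kappa$ so that $\Phi\circ\gamma$ and $\Phi'\circ\gamma$ are holomorphic near this disc, and bounded on it uniformly for large $k$.

On the smaller disc $|t|\le2^{-k}$ we have $|t-y_i|\le2y_i$. There, (16) gives $\|\gamma(t)-c(t)\|\lesssim2^{m^2/2}Y\le\eta$. By Cauchy's estimate, the vectors $a^*=\gamma(0)-\bar u$ and $b^*=\gamma'(0)-c_1$ satisfy
$$\|a^*\|+\|b^*\|\lesssim\eta.\tag{17}$$

Next we estimate $J$ and $R$. Suppose $f$ is holomorphic near the disc $|t|\le\rho$, and $P$ is its interpolation polynomial at the nodes $y_n$, each taken with multiplicity $\nu$. Hermite's remainder formula [2, Section 3.6] states that
$$f(t)-P(t)=\frac1{2\pi\mathrm i}\oint_{|\zeta|=\rho}\prod_n\Bigl(\frac{t-y_n}{\zeta-y_n}\Bigr)^{\nu}\frac{f(\zeta)}{\zeta-t}\,d\zeta\qquad(|t|<\rho).$$
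For $|t|\le2^{-k}$, the modulus of the product is at most $((4/\rho)^{m+1}Y)^\nu\lesssim\eta^\nu$. Apply this to $f=\Phi'\circ\gamma$ with $\nu=1$, and to $f=\Phi\circ\gamma$ with $\nu=2$. By Cauchy's estimate, the value and the first derivative at $0$ have norms $\lesssim\eta$ for $J-\Phi'\circ\gamma$, and $\lesssim\eta^2$ for $R-\Phi\circ\gamma$.

Write $A=\Phi'(\bar u)$, $B=\Phi''(\bar u)$, $e=(a,b)$, $e^*=(a^*,b^*)$, and
$$\mathcal M_k=\begin{pmatrix}J(0)&0\\J'(0)&J(0)\end{pmatrix},\qquad \mathcal M=\begin{pmatrix}A&0\\B[c_1]&A\end{pmatrix},\qquad r_k=\begin{pmatrix}R(0)\\R'(0)\end{pmatrix}.$$
Recall that $Ac_1=0$. By Taylor's formula and (17), up to errors of norm $\lesssim\eta^2$, the vector $\Phi(\gamma(0))$ equals $Aa^*$, and $\Phi'(\gamma(0))\gamma'(0)$ equals $B[c_1]a^*+Ab^*$. Together with the interpolation estimates and (17), this gives
$$\|\mathcal M_k-\mathcal M\|\lesssim\eta,\qquad \|r_k-\mathcal Me^*\|\lesssim\eta^2.\tag{18}$$

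By (17) and (18), the value of (14) at $e^*$ is $\lesssim\eta^4$. The same then holds at the minimizer, so $\|e\|\lesssim\eta$ and $\|\mathcal M_ke-r_k\|\lesssim\eta^2$. Using (18) again, we obtain $\|\mathcal M(e-e^*)\|\lesssim\eta^2$.

Multiply the second block row by $\Pi$ and add it to the first. Since $\Pi A=0$, we get
$$\|(A+\Pi B[c_1])(a-a^*)\|\lesssim\eta^2.$$
The matrix here equals $(I-\Pi+\tau\Pi)(A+\Pi B[\bar v])$, which is invertible by 2-regularity. As $\widetilde u^k-\bar u=a^*-a$, the proof is complete. □

## 5 Sharpness of the estimates

All our lower bounds come from one identity for the polynomials in (6). For a polynomial $P$, let $|P|_1$ be the sum of the absolute values of its coefficients.

**Lemma 3** *For every $k\ge1$, there are linear functionals $\ell_1,\ell_2$ on the real polynomials in $\lambda$ of degree at most $k$ such that*
$$1+\ell_1(Z_n)+\ell_2(W_n)=0\qquad(0\le n\le k),\tag{19}$$
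*and whose norms with respect to $|\cdot|_1$ are $\lesssim2^{k^2/4}$.*

*Proof* Let $N=\lfloor k/2\rfloor$, $m=k-N$, and $Q_0(y)=\prod_{n=N+1}^k(1-2^ny)$. The coefficient of $y^i$ in $Q_0$ has modulus at most $2^k2^{ki-i(i-1)/2}$. Multiply $Q_0$ by the Taylor polynomial of degree two of $1/Q_0$ at $0$, whose coefficients are at most $4^{k+1}$. The product has the form
$$Q(y)=1+\sum_{j=1}^mq_jy^{j+2},\qquad |q_j|\lesssim2^{kj-j^2/2},$$
and it vanishes at $y_{N+1},\dots,y_k$.

Set $\ell_1(\lambda^j)=2^{-j(j+5)/2}q_j$ for $1\le j\le m$, and let $\ell_1$ vanish on the other monomials. Then $|\ell_1(\lambda^j)|\lesssim2^{j(k-j)}\le2^{k^2/4}$. By (6),
$$\rho_n:=1+\ell_1(Z_n)=1+\sum_{j=1}^{\min\{n,m\}}q_jy_n^{j+2}.$$
Set $\ell_2(\lambda^n)=-2^{n(n-1)/2}\rho_n$ for $0\le n\le k$. Then (19) holds by (6).

If $n>N$, then $n\ge m$, and so $\rho_n=Q(y_n)=0$. If $n\le N$, then $n\le k-n$, and
$$|\ell_2(\lambda^n)|\lesssim\max_{0\le j\le n}2^{n^2/2+(k-n)j-j^2/2}=2^{n(k-n)}\le2^{k^2/4}.\qquad\square$$

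We begin with rules that, like (3), combine the iterates with prescribed weights.

**Theorem 3** *Let $\omega_{k,n}$, $0\le n\le k$, be any real numbers with $\sum_n\omega_{k,n}=1$ for each $k$. Then, for the equation in Example 1 and almost every $u^0\in\mathbb R^2$, the Newton iterates satisfy*
$$\Bigl\|\sum_{n=0}^k\omega_{k,n}u^n-\bar u\Bigr\|\ge2^{-(1/4+o(1))k^2}\qquad(k\to\infty).$$

*Proof* We use the following fact. If the polynomials $P_k$ have degree at most $k+2$ and are nonzero for large $k$, then for almost every real $\lambda$
$$|P_k(\lambda)|\ge2^{-o(k^2)}|P_k|_1.\tag{20}$$
To see this, note that the real points within distance $k^{-3}$ of a complex root of $P_k$ form a set of measure at most $2(k+2)k^{-3}$. By the Borel–Cantelli lemma, almost every $\lambda$ avoids these sets for all large $k$. Then $1+|r|\le(2+|\lambda|)k^3|\lambda-r|$ for each root $r$. Multiplying over the roots gives $|P_k|_1\le((2+|\lambda|)k^3)^{k+2}|P_k(\lambda)|$, which proves (20).

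By (4), the second component of the combination in question is
$$S_k(\lambda,b)=\lambda^2Z(\lambda)+bW(\lambda),\qquad Z=\sum_n\omega_{k,n}Z_n,\quad W=\sum_n\omega_{k,n}W_n.$$
From (19) we get $\ell_1(Z)+\ell_2(W)=-1$. Hence some coefficient of $Z$ or $W$ has modulus at least $C^{-k}2^{-k^2/4}$.

Choose a power of $\lambda$ in $S_k$ whose coefficient, an affine function of $b$, contains this number. Applying (20) to these affine functions gives $|S_k(\cdot,b)|_1\ge2^{-(1/4+o(1))k^2}$ for almost every $b$. For each such $b$, apply (20) to $S_k(\cdot,b)$. Fubini's theorem completes the proof. □

Recall that for $\sigma<3/4$, these iterates are also those of Algorithm 1 on an open set of starting points accumulating at $\bar u$. By Theorems 1 and 3, the diagonal of (3) has error exactly $2^{-(1/4+o(1))k^2}$ from almost every point of this set.

It remains to consider nonlinear rules, such as those that fit their weights to the data. We follow the usual principle of constructing problems that the available data cannot distinguish [3, 19]. For this we need polynomials that vanish at many Newton iterates, equal $1$ at their limit, and have coefficients that are not too large.

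Fix an integer $d\ge1$, and put
$$\lambda_l=2^{-l/d}\quad(l\ge0),\qquad \beta_0=\frac14+\frac1{2d}.$$
Write $x=(y,z_0,\dots,z_{d-1},w_0,\dots,w_{d-1})\in\mathbb R^{2d+1}$, and define
$$x^n=\bigl(y_n,\ Z_n(\lambda_0),\dots,Z_n(\lambda_{d-1}),\ W_n(\lambda_0),\dots,W_n(\lambda_{d-1})\bigr).$$

**Lemma 4** *For every $k\ge1$, there is a real polynomial of degree at most $k+2$, of the form*
$$P_k(x)=1+y^3H(y)+\sum_{s=0}^{d-1}\bigl(A_s(y)z_s+B_s(y)w_s\bigr),\tag{21}$$
*such that $P_k(x^n)=0$ for $0\le n\le k$, and $|P_k|_1\lesssim2^{\beta_0k^2}$.*

*Proof* Comparing coefficients in (6) gives
$$W_n(\lambda/2)=y_nW_n(\lambda),\qquad Z_n(\lambda/2)=4\lambda y_n\bigl(Z_n(\lambda)+y_n^2-W_n(\lambda)\bigr).\tag{22}$$
Define polynomials in $x$ by $\mathcal Z_s=z_s$ and $\mathcal W_s=w_s$ for $0\le s<d$, and by
$$\mathcal W_{l+d}=y\mathcal W_l,\qquad \mathcal Z_{l+d}=4\lambda_ly(\mathcal Z_l+y^2-\mathcal W_l)\qquad(l\ge0).$$
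Since $\lambda_{l+d}=\lambda_l/2$, (22) shows that $\mathcal Z_l(x^n)=Z_n(\lambda_l)$ and $\mathcal W_l(x^n)=W_n(\lambda_l)$ for all $l$ and $n$. By induction, these polynomials have the form (21) without the constant term. Their degrees are at most $l+2$, and their norms are at most $12^l$.

Let $L_0,\dots,L_k$ be the Lagrange basis polynomials for the nodes $\lambda_0,\dots,\lambda_k$. Since $|\lambda_l-\lambda_i|\ge(1-2^{-1/d})\lambda_i$ for $i\ne l$, we have
$$|L_l|_1\le2^k(1-2^{-1/d})^{-k}2^{k(k+1)/(2d)}\lesssim2^{k^2/(2d)}.$$
With the functionals from Lemma 3, put
$$P_k=1+\sum_{l=0}^k\bigl(\ell_1(L_l)\mathcal Z_l+\ell_2(L_l)\mathcal W_l\bigr).$$
This polynomial has the required form, degree and norm. For $n\le k$, the polynomials $Z_n$ and $W_n$ have degree at most $k$, and so equal their Lagrange interpolants. Hence $P_k(x^n)=1+\ell_1(Z_n)+\ell_2(W_n)=0$. □

**Theorem 4** *Let $p\ge4$ be even, $\sigma\in(0,3/4)$ and $\theta\in(0,1)$. Let $E_k$, $k\ge1$, be arbitrary mappings with values in $\mathbb R^p$. Suppose that one of the following holds:*

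*(a) $E_k$ is a function of $u^0,\dots,u^k$, and $\beta>\dfrac14+\dfrac1{p-2}$;*

*(b) $E_k$ is a function of $u^n$, $\Phi(u^n)$ and $\Phi'(u^n)$, $0\le n\le k$, and $\beta>\dfrac12+\dfrac2{p-2}$.*

*Then there exist a real entire mapping $\Phi$ with a unique zero $\bar u$, and a starting point, such that Algorithm 1 takes only unit steps, generates a regular Newton sequence for $\bar u$, and the outputs of $E_k$ on this run satisfy*
$$\|E_k-\bar u\|\ge2^{-\beta k^2}\quad\text{for all large }k.$$

*Proof* Let $p=2d+2$ and $u=(x,\xi)\in\mathbb R^{2d+1}\times\mathbb R$. By Example 1, $x^n=y_ne_1+O(y_n^2)$, where $e_1$ is the first coordinate vector. Fix a closed ball containing all $x^n$. Let $\mathcal F$ be the set of real entire functions $f$ of $x$ with $|f|\le1$ and $\|f''\|\le1$ on this ball. For $f\in\mathcal F$ and $\delta>0$, define
$$\Phi(u)=\Bigl(y^2,\ \bigl(\delta e^{2\lambda_sy}(z_s+y^2)\bigr)_{s<d},\ \bigl(\delta e^{2\lambda_sy}w_s\bigr)_{s<d},\ \delta(\xi-f(x))\Bigr).$$

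The only zero of $\Phi$ is $\bar u=(0,f(0))$. The null space of $\Phi'(\bar u)$ is spanned by $v=(e_1,f'(0)e_1)$. The matrix $\Phi'(\bar u)+\Pi\Phi''(\bar u)[v]$ is lower triangular, with diagonal $(2,\delta,\dots,\delta)$. So $\Phi$ is 2-regular at $\bar u$ in the direction $v$.

For $y\ne0$, the Jacobian is invertible, and the Newton step is
$$y^+=y/2,\qquad z_s^+=\lambda_sy(z_s+y^2),\qquad w_s^+=\lambda_syw_s,\qquad \xi^+=(Tf)(x),$$
where $(Tf)(x)=f(x)+f'(x)(x^+-x)$ is linear in $f$. By (5), the Newton iterates from $(x^0,0)$ are $u^n=(x^n,\xi_n)$, with $\xi_{n+1}=(Tf)(x^n)$.

Taylor's formula gives $\xi_n-f(x^n)=O(y_n^2)$, uniformly in $n\ge0$ and $f\in\mathcal F$. Hence $u^n-\bar u=y_nv+O(y_n^2)$, so the sequence is regular. Moreover,
$$y_n^2\le\|\Phi(u^n)\|\le(1+K\delta)y_n^2,$$
with $K$ independent of $n$, $f$ and $\delta$. Fix $\delta$ such that $(1+K\delta)/4\le1-\sigma$. Then Algorithm 1 accepts all unit steps, for every $f\in\mathcal F$.

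We next construct polynomials $f_k$ satisfying
$$f_k(0)=1,\qquad \deg f_k\le2k+4,\qquad |f_k|_1\le2^{(\beta_1+o(1))k^2}\tag{23}$$
for some $\beta_1<\beta$, such that adding a multiple of $f_k$ to $f$ does not change the arguments of $E_1,\dots,E_k$.

In case (b), take $f_k=P_k^2$ and $\beta_1=2\beta_0$. Both $f_k$ and $f_k'$ vanish at $x^0,\dots,x^k$, as required.

In case (a), take $\beta_1=\beta_0$, and look for $f_k$ in the form
$$f_k(x)=h(y)+\sum_s\bigl(a_s(y)(z_s+y^2)+b_s(y)w_s\bigr).$$
A direct computation gives
$$Tf_k=h-\frac y2h'+\sum_s\Bigl(\Bigl(a_s-\frac{a_s'}{2\lambda_s}\Bigr)z_s^++\Bigl(b_s-\frac{b_s'}{2\lambda_s}\Bigr)w_s^+\Bigr).$$
In the notation of (21), we therefore have $(Tf_k)(x)=P_k(x^+)$ if
$$h-\frac y2h'=1+\frac{y^3}8H\Bigl(\frac y2\Bigr),\qquad a_s-\frac{a_s'}{2\lambda_s}=A_s\Bigl(\frac y2\Bigr),\qquad b_s-\frac{b_s'}{2\lambda_s}=B_s\Bigl(\frac y2\Bigr).$$
The first equation is solved by dividing the coefficient of $y^j$ on the right by $1-j/2$. This is possible because there is no quadratic term. It gives $h(0)=1$, and increases the norm by a factor of at most $2$.

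The other equations are solved by applying $\sum_{i\ge0}(2\lambda_s)^{-i}(d/dy)^i$ to their polynomial right-hand sides. Since $2\lambda_s\ge1$, this increases the norms by a factor of at most $(k+3)!=2^{o(k^2)}$. Thus (23) holds. Also, $(Tf_k)(x^n)=P_k(x^{n+1})=0$ for $n<k$, so $f_k$ does not affect $u^0,\dots,u^k$.

In both cases, we now put
$$f=\sum_{k\ge k_0}\varepsilon_k\Delta_kf_k,\qquad \Delta_k=2^{1-\beta k^2},\qquad \varepsilon_k\in\{-1,1\}.$$
By (23), the series converges uniformly on bounded subsets of $\mathbb C^{2d+1}$. If $k_0$ is large enough, then $f\in\mathcal F$ for every choice of signs. The last component of $\bar u$ is $\sum_k\varepsilon_k\Delta_k$.

The output of $E_k$ depends only on the signs $\varepsilon_j$ with $j<k$. We can therefore choose the signs successively, so that the last component of this output differs from $\sum_{j=k_0}^k\varepsilon_j\Delta_j$ by at least $\Delta_k$. For large $k$ we have $\sum_{j>k}\Delta_j\le\Delta_k/2$. It follows that $\|E_k-\bar u\|\ge\Delta_k/2=2^{-\beta k^2}$. □

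Theorem 4 excludes any guaranteed convergence order greater than one, already for $p=4$. Letting $p$ grow, it shows that the exponents in Theorems 1 and 2 cannot be replaced by larger constants independent of the dimension. For nonlinear rules in a fixed dimension, we have not determined the best exponents: a gap of order $1/p$ remains between the upper and lower bounds.

## References

1. Bauer, F.L., Rutishauser, H., Stiefel, E.: New aspects in numerical quadrature. Proc. Sympos. Appl. Math. 15, 199–218 (1963)
2. Davis, P.J.: Interpolation and Approximation. Blaisdell, New York (1963)
3. Delahaye, J.P., Germain-Bonne, B.: Résultats négatifs en accélération de la convergence. Numer. Math. 35, 443–457 (1980)
4. Fischer, A., Izmailov, A.F., Jelitte, M.: Behavior of Newton-type methods near critical solutions of nonlinear equations with semismooth derivatives. Preprint, Optimization Online (2023)
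5. Fischer, A., Izmailov, A.F., Solodov, M.V.: Unit stepsize for the Newton method close to critical solutions. Math. Program. 187, 697–721 (2021)
6. Fischer, A., Izmailov, A.F., Solodov, M.V.: Accelerating convergence of the globalized Newton method to critical solutions of nonlinear equations. Comput. Optim. Appl. 78, 273–286 (2021)
7. Griewank, A.: Analysis and modification of Newton's method at singularities. PhD Thesis, Australian National University, Canberra (1980)
8. Griewank, A.: Starlike domains of convergence for Newton's method at singularities. Numer. Math. 35, 95–111 (1980)
9. Griewank, A.: On solving nonlinear equations with simple singularities or nearly singular solutions. SIAM Rev. 27, 537–563 (1985)
10. Izmailov, A.F., Kurennoy, A.S., Solodov, M.V.: Critical solutions of nonlinear equations: Local attraction for Newton-type methods. Math. Program. 167, 355–379 (2018)
11. Izmailov, A.F., Uskov, E.I.: Accelerating convergence of Newton-type methods to singular solutions of nonlinear equations. Russian Universities Reports. Mathematics 29(148), 401–424 (2024)
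12. Karapetyants, M., Kolmogorov, V., Zapata, J.: A superlinear arclength endgame for corank-one singular polynomial systems. arXiv:2607.06329 (2026)
13. Kelley, C.T.: A Shamanskii-like acceleration scheme for nonlinear equations at singular roots. Math. Comp. 47, 609–623 (1986)
14. Kelley, C.T., Suresh, R.: A new acceleration method for Newton's method at singular points. SIAM J. Numer. Anal. 20, 1001–1009 (1983)
15. Leykin, A., Verschelde, J., Zhao, A.: Newton's method with deflation for isolated singularities of polynomial systems. Theoret. Comput. Sci. 359, 111–122 (2006)
16. Mannel, F.: On the convergence of Broyden's method and some accelerated schemes for singular problems. arXiv:2111.12393 (2021)
17. Milnor, J.: Dynamics in One Complex Variable, 3rd edn. Princeton University Press, Princeton (2006)
18. Sidi, A.: Practical Extrapolation Methods: Theory and Applications. Cambridge University Press, Cambridge (2003)
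19. Traub, J.F., Wasilkowski, G.W., Woźniakowski, H.: Information-Based Complexity. Academic Press, Boston (1988)
20. Zhang, C.: Développements asymptotiques q-Gevrey et séries Gq-sommables. Ann. Inst. Fourier 49, 227–261 (1999)
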